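# The Price of Model-Invariance in Neuron Networks

Claude

*Autonomous unpublished manuscript*

Abstract

Gallow's theory of causation is designed to keep its verdicts when inessential variables are removed from a model. I ask what it would cost to keep them when variables may be interpolated and then *any* intermediate variables removed, if we are free to rebuild the system while preserving its input-output behavior. For networks of binary neurons, the cost can be exponential. Take any theory on which production suffices for causation, and on which inputs do not cause a firing that the other inputs guarantee step by step. For fixed $\varepsilon>0$ and large $m$, that theory changes its verdicts on every network of size at most $2^{m^{1/3-\varepsilon}}$ which decides whether $m$ workers can be matched to $m$ jobs, though networks of polynomial size can decide this. In every such network, moreover, production and dependence come apart. The proofs tie invariance to the hazards of switching theory and apply a known lower bound for monotone circuits. I also show that interpolation is essential. Without it, any network can be rebuilt at polynomial cost so that the hybrid of production and dependence keeps, under all removals, its verdicts about which sets of firing inputs include a cause of the output's firing.

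---

A system can be modeled in more or less detail, and we would like our causal verdicts not to turn on the choice. Gallow (2018) develops a theory with this aim. He starts from a relation of production and weakens it, so that verdicts survive the removal of inessential variables. But few endogenous variables count as inessential: they must have one parent and at most one child. He shows with a case of preemption that this restriction cannot simply be dropped.

That case contains a backup which contributes nothing to the system's behavior. A single neuron would respond to the inputs in the same way. So we might hope that the restriction is needed only for wastefully built systems, and that whatever can be done at all can be done, about as cheaply, by a system for which the choice of intermediate variables does not matter.[1]

Below, I show that this hope fails, for Gallow's theory and for a wide class of rivals. For all these theories, the cost of full invariance in a network of binary neurons is, to within a square, the cost of eliminating what engineers call static 1-hazards (§3). There is an easy task for which this cost is exponential, and in any network for it of much smaller size, nearly all of a natural family of verdicts vary with the model (§4). Such a network also separates production from dependence, even before any variable is added or removed (§5). Finally, I construct networks of polynomial size on which some of these theories survive arbitrary removals, so long as interpolation is limited (§6).[2]

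[1] Halpern & Hitchcock (2010) ask when verdicts are stable under the addition of variables. Halpern (2016) shows that Halpern-Pearl verdicts can alternate indefinitely as variables are added. Gallow (2021) is the published successor of the draft I discuss, and Gallow (2022) gives a theory whose positive verdicts are not retracted as variables are added. These results concern the models of a given system. I know of no earlier failure of invariance proved for all small systems with a given behavior.

[2] The passage from hazard-free circuits to monotone ones is due to Ikenmeyer et al. (2019); I use it in roughly the form given by Jukna (2021). The monotone lower bound is due to Cavalar et al. (2025). What I add is the equivalence with causal invariance, the causal lower bounds, and the construction in §6.

## 1 Networks and Descriptions

A *neuron network* is a finite acyclic system of binary variables, with exogenous *inputs* $X_1,\dots,X_n$ and an endogenous *output* $E$. The value 1 (firing) is deviant, and 0 (dormancy) is default. Each connection is stimulatory, cancelling, or vetoing. A non-input neuron has an integer threshold $\theta$, and it fires iff no vetoing parent fires and

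$$\#\{\text{firing stimulatory parents}\}-\#\{\text{firing cancelling parents}\}\ \geq\ \theta .$$

This covers Gallow's ordinary and dull neurons, as well as conjunction, disjunction, and negation. I assume that neurons with constant equations have been deleted, their values being substituted into their children's equations. Throughout, a *parent* of $V$ is a variable on which $V$'s equation really depends.

The *size* of a network is its number of neurons and connections. The *task* it performs is the function $f:\{0,1\}^n\to\{0,1\}$ taking the values of the inputs to the value of $E$. I assume that $f$ is not constant.

The network's *canonical model* has one variable for each neuron. We get other models by attending to more or less.

> DESCRIPTIONS
> A *description* of a network is a model obtained from its canonical model in two steps.
>
> (a) Choose any connections $U\to V$. On each, interpolate a *relay* $R:=U$, which replaces $U$ in $V$'s equation. A relay's default value is 0.
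>
> (b) Choose any endogenous variables other than $E$. Remove each by substituting the right-hand side of its equation wherever it occurs.

Step (a) reverses removals which Gallow permits. Step (b) is his operation of removal, freed of his restriction. The equation of a remaining variable gives the value it would take were the other remaining variables held fixed. The *bare* description has the single equation $E:=f(X_1,\dots,X_n)$.

### 1.1 Production and Dependence

A *query* is a pair $(\mathbf z,\mathbf C)$, where $\mathbf z$ gives the actual values of the inputs, $f(\mathbf z)=1$, and $\mathbf C$ is a set of inputs which fire in $\mathbf z$. Write $\mathbf z-\mathbf B$ for the result of silencing the inputs in $\mathbf B$. Then $E$ *depends* on $\mathbf B$ iff $f(\mathbf z-\mathbf B)=0$. A query is *idle* iff $E$ depends on no subset of $\mathbf C$. Idleness is the same in every description.

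I take the following notions from Gallow (2018, §7). A *forking path* $\mathcal F$ from $\mathbf C$ to $E$ is a subgraph of the model's graph whose sources are the members of $\mathbf C$ and whose only sink is $E$. Assign each variable on it a *contrast* value. A variable *locally depends* on its $\mathcal F$-parents iff its equation returns its contrast when they take their contrasts and its other parents take their actual values.

> PRODUCTION
> $\mathbf C$ *produces* $E$ iff there is a forking path from $\mathbf C$ to $E$ on which every variable fires and has contrast 0, and every non-input variable locally depends on its $\mathcal F$-parents.

If the path contains only $\mathbf C$ and $E$, the production is *direct*.

## 2 Stability

Say that $\mathbf C$ *includes a cause* iff some subset of $\mathbf C$ is a cause, individual or joint, of $E$'s firing. This wording lets us ignore differences between minimality conditions.

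> STABILITY
> A theory is *stable* on a network iff, for every query, all descriptions of the network yield the same answer to the question of whether $\mathbf C$ includes a cause. It is *$r$-stable* iff this holds for all descriptions made with at most $r$ relays.

A theory on which nothing causes anything is stable, so we need some constraints. Given a model, call an input *secure against* $\mathbf C$ iff it is not in $\mathbf C$. Call an endogenous variable secure against $\mathbf C$ iff the actual values of its secure parents settle its value, whatever its other parents do. If $E$ is secure, then the other inputs guarantee its firing step by step, with no help from $\mathbf C$.[3]

> MODERATION
> A theory is *moderate* iff, for every query and every description:
>
> (a) if $\mathbf C$ produces $E$, then $\mathbf C$ includes a cause; and
>
> (b) if $E$ is secure against $\mathbf C$, then $\mathbf C$ includes no cause.

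Production is moderate. So is Gallow's productive causation, and so is the hybrid of either with dependence, on which a cause may be of one kind or the other. (See **Lemma 1** in the appendix.) Two facts about productive causation suffice to show this. Up to minimality, it includes production. And it requires a forking path on which each non-input variable would take its contrast were its $\mathcal F$-parents set to theirs, in a model where some occurrences of variables have been replaced by their actual values. The details of Gallow's clause about departure and return variables play no part.

[3] Compare the notion of strong sufficiency in Beckers (2021).

## 3 Preemption and Hazards

Suppose that $A$, $B$, and $C$ all fire in this network:

$$P:=A\wedge C,\qquad Q:=B\wedge\neg C,\qquad E:=P\vee Q .$$

Here $C$ preempts $Q$ and produces $E$ through $P$. But in the bare description, $E$ is secure against $C$, since $A$ and $B$ settle its value. So no moderate theory is stable on this network.

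The network can be repaired. Add a neuron $H:=A\wedge B$, and let $E:=P\vee Q\vee H$. The task is unchanged, but now $E$ is secure against $C$ in every description.

Engineers know this network as a multiplexer, and they make the same repair for another reason. If $C$ stops firing and $P$ responds before $Q$ does, then $E$ briefly goes out, although it ought to stay on.

> HAZARDS
> A network has a *hazard* at a query iff the query is idle but $E$ is not secure against $\mathbf C$ in the canonical model.

These are the static 1-hazards of Huffman (1957) and Eichelberger (1965). The secure variables are those which get a definite value in Kleene's three-valued logic when the members of $\mathbf C$ are left undefined.

A hazard need not look like preemption. In the canonical model it may be a switch or a short circuit, and Gallow's theory may deny that it involves causation. Nevertheless, every hazard has a description in which a subset of $\mathbf C$ directly produces $E$. That description can be reached without violating Gallow's requirement that equations be surjective. (See **Lemma 2**.) So a moderate theory is stable only on networks without hazards.

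There is also a converse. Any network without hazards can be rebuilt, at quadratic cost, so that production and dependence agree in every description. Every moderate theory is then stable on it. (See **Proposition 1**.) Hence, if *any* moderate theory is stable on a network of size $s$, then production itself is stable on a network of size $O(s^2)$ for the same task. As far as full stability goes, weakening production saves very little.

## 4 Matching

Every task has a network without hazards, as Huffman showed. The question is how large it must be.

> MATCHING
> There are $m$ workers and $m$ jobs. For each worker and job, an input fires iff the worker can do the job. The output is to fire iff there is a perfect matching: a way of giving every worker a different job which they can do.

There are polynomial-time algorithms for this task, so there are networks of polynomial size for it. Nothing in the task suggests preemption, since an input's firing can only ever help. Even so, it is very hard to perform without inhibition. Let $\mu(m)$ be the least size of a *monotone* circuit for it, one built from binary conjunctions and disjunctions. Cavalar et al. (2025, Theorem 1) prove that

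$$\mu(m)\ \geq\ 2^{m^{1/3-o(1)}} .\tag{1}$$

Suppose that every worker can do every job. Pick a perfect matching $\pi$, and let $\mathbf C_\pi$ contain the inputs which $\pi$ does not use. These inputs are idle, and in the bare description they include no cause.

Now fix $0<\varepsilon<1/3$, let $m$ be large, and take any network for the task of size at most $2^{m^{1/3-\varepsilon}}$. For all but a fraction $2^{-m^{1/3-\varepsilon}}$ of the matchings $\pi$, there is a description in which a subset of $\mathbf C_\pi$ directly produces $E$. (See **Proposition 2**.) So every moderate theory changes nearly all of these verdicts, however the network was designed.[4]

This does not contradict Gallow, who would deny that all these descriptions are correct. It shows that anyone with a moderate and model-invariant theory must make such a denial about every feasible network for the task.

[4] Following Jukna (2021), we can use a still simpler task: $E$ is to fire unless the dormant inputs form exactly a perfect matching. Two threshold neurons for each worker and each job suffice, for size $O(m^2)$. When all inputs fire, $\mathbf C$ is idle iff it contains no perfect matching. So, absent hazards, the circuit $K$ in the proof of Proposition 2 computes the dual of Matching, and the network has size $\Omega(\sqrt{\mu(m)})$.

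### 4.1 Individual Causes

Theories which count each symmetric overdeterminer as a cause violate clause (b) of Moderation. Other theories have no place for joint causes. The result extends to both once the network is given a simple environment.

Add two neurons, $A$ and $C$, and let both fire. Let each old input in $\pi$ copy $A$, and let each of the others fire iff both $A$ and $C$ do. The bare description of this system is $E:=A$. But for almost every $\pi$, it has another description in which $E$ would not have fired had $C$ not fired, all of $E$'s other parents being held at their actual values.

So a theory is unstable on this system if it accepts just two things: that $C$ is no cause in the model $E:=A$, and that an individual direct producer is a cause. The definitions of Hitchcock (2001), Halpern & Pearl (2005), and Halpern (2015) accept both.[5]

[5] For definitions which require causes to be endogenous, regard each input as set by its own exogenous variable.

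## 5 Two Concepts

Hall (2004) argues that production and dependence are two concepts of causation. Preemption displays the first without the second, and double prevention the second without the first. Could we design our systems so that the two agree?

With production understood as in §1.1, either half of the agreement can be had at polynomial cost. We can rebuild any network so that every set of firing inputs on which $E$'s firing depends includes a producer (**Lemmas 3** and **4**). We can instead rebuild it so that no idle set includes a producer (**Proposition 4**).

We cannot cheaply have both. Suppose that a network performs Matching and that, with all inputs firing, the sets which include a producer in its canonical model are exactly those which are not idle. Then its size is $\Omega(\sqrt{\mu(m)})$. (See **Proposition 3**.) This result involves no unusual descriptions. Any feasible network for the task, modeled neuron by neuron, exhibits either production without dependence or dependence without production.

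## 6 Removal without Interpolation

It follows that production is not even 0-stable on any small network for Matching. We might expect the same of every moderate theory, since relays merely copy their parents. But that is not so.

> CANDID PATHS
> A forking path $\mathcal F$ from $\mathbf B$ to $E$ is *candid* iff contrasts can be assigned to its variables so that:
>
> (a) $E$'s contrast is 0;
>
> (b) each non-input variable on $\mathcal F$ locally depends on its $\mathcal F$-parents; and
>
> (c) if a member of $\mathbf B$ is a parent of a dormant variable on $\mathcal F$, it is an $\mathcal F$-parent of that variable.

Contrasts other than $E$'s may coincide with actual values here. Clause (c) says that a dormant variable may not ignore a direct influence from the cause. Every productive path is candid, since it has no dormant variables.

Call a *theory* candid iff $\mathbf C$ includes a cause at every query which is not idle, and includes a cause at an idle query only when a candid path leads from a subset of $\mathbf C$ to $E$. The hybrid of production and dependence is both candid and moderate.[6]

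Any network of size $s$ with $n$ inputs can be replaced by one of size $O((r+1)n^2s^2)$, performing the same task, on which every candid theory is $r$-stable. So is Halpern's (2015) modified definition. (See **Proposition 4**.) For these theories and networks, verdicts on queries survive the removal of any intermediate variables whatever.

The construction rests on a simple idea. An idle set can appear to matter when values drawn from different settings of the inputs are mixed. In the new network, a candid path can raise a neuron's value only by drawing on three settings, and any three settings can be told apart by looking at two inputs. So we give each state of each pair of inputs its own copy of the mechanism. For some pair, the three settings are handled by different copies and never mix. Relays defeat this design, since they let different connections carry different reports about the same input.[7]

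For the hybrid theory, the dependence on $r$ is essentially the best possible. A network of size at most $r$ on which it is $r$-stable is one on which it is stable. So, for large $m$ and $r\leq 2^{m^{1/3-\varepsilon}}$, the smallest network for Matching on which it is $r$-stable has size between $r$ and $(r+1)m^{O(1)}$.

All these results concern binary variables and networks which perform their tasks without error. I do not know whether the lower bounds hold when neurons can fire with several strengths.

[6] Clause (c) holds if we require that, whenever a directed path with no edge in $\mathcal F$ leads from one variable of $\mathcal F$ to another, the second be deviant. I understand Gallow (2021) to require this. The 2018 definition asks for less, since it applies only when the second variable descends from the first within $\mathcal F$. The lower bounds of §4 cover that definition, but I have not determined whether it can be made 0-stable at polynomial cost.

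[7] Ikenmeyer et al. (2019) also use a copy for each state of a few inputs, to eliminate hazards involving boundedly many inputs. Here $\mathbf C$ may be of any size. The role of relays resembles that of wire delays, as opposed to gate delays, in asynchronous circuits; see Martin (1990).

## A Technicalities

**Lemma 1.** *Fix a query. (a) If $E$ is secure against $\mathbf C$ in the canonical model, it is secure in every description. (b) If $E$ is secure in some description, the query is idle; in the bare description, the converse holds. (c) Production, productive causation, and their hybrids with dependence are moderate.*

*Proof.* We use the following observation, which holds by induction in causal order.

$(*)$ Intervene on any variables, giving secure ones only their actual values, and replace any occurrences of variables in equations by their actual values. Then the equation of each secure variable still returns its actual value.

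For (a): a relay is secure iff its parent is, so interpolation changes no variable's status. Let $V$ be a secure endogenous variable which survives the removals. By induction, its surviving secure ancestors are secure in the description. Hold these at their actual values, and its other surviving ancestors at any values. By $(*)$, $V$ takes its actual value. So $V$ is secure in the description.

For (b): apply $(*)$ to the intervention silencing a subset of $\mathbf C$. In the bare description, security and idleness are the same condition.

For (c): take a forking path from a subset of $\mathbf C$ which witnesses production or productive causation. By induction along it, using $(*)$, any secure variable on it has its actual value as its contrast. Since $E$'s contrast differs from its value, $E$ is not secure. With (b), this gives clause (b) of Moderation for all four theories. Clause (a) is immediate for production. A productive path is also a forking causal path in Gallow's sense, since all its variables are deviant with default contrasts. If it fails his minimality condition, it has a causal subpath from a smaller set, and repeating this step yields a productive cause within $\mathbf C$. □

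**Lemma 2.** *If, at a query, $E$ is not secure against $\mathbf C$ in the canonical model, then in some description a subset of $\mathbf C$ directly produces $E$. This description can be reached by removing one variable at a time, with every equation surjective at every stage.*

*Proof.* For each insecure non-input neuron $V$, choose a set $\mathbf D_V$ of insecure parents such that reversing their values, and no others, reverses the value of $V$. Put a relay on each connection into $V$ from a parent outside $\mathbf D_V$. Hold these relays at their actual values and silence $\mathbf C$. By induction, every insecure neuron reverses its value: the members of $\mathbf D_V$ have reversed theirs, and the relays conceal all other changes. In particular, $E=0$. (This is a path-specific effect in the sense of Pearl (2001).)

Let $\mathbf W$ be a minimal subset of these relays such that holding $\mathbf W$ at its actual values and silencing $\mathbf C$ gives $E=0$. Interpolate only $\mathbf W$, and remove every original non-input neuron but $E$. The new equation for $E$ returns 1 at the actual values. It returns 0 when $\mathbf C$ is silenced and everything else is held at its actual value. So the members of $\mathbf C$ which are parents of $E$ directly produce it.

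Each relay in $\mathbf W$ also has a non-constant equation. It returns the relay's actual value at the actual values. It returns the other value when $\mathbf C$ is silenced and the rest of $\mathbf W$ is held fixed, since otherwise $\mathbf W$ would not be minimal.

Finally, perform the removals in reverse causal order. A neuron awaiting removal keeps its non-constant equation. The equations of $E$ and the relays are non-constant at each stage, since further substitution turns them into non-constant equations. For binary variables, this is surjectivity. □

Call a network *two-rail* iff, apart from neurons $\overline X_i:=\neg X_i$, all its non-input neurons are conjunctions or disjunctions of their parents.

**Lemma 3.** *In every description of a two-rail network, at every query which is not idle, some subset of $\mathbf C$ produces $E$.*

*Proof.* Choose $\mathbf B\subseteq\mathbf C$ with $f(\mathbf x)=0$, where $\mathbf x=\mathbf z-\mathbf B$. Say that a variable *falls* iff it is 1 under $\mathbf z$ and 0 under $\mathbf x$. Call a relay *early* iff it lies on a connection $X_i\to\overline X_i$, and call every other endogenous variable *late*. In any description, the equation of a late variable is non-decreasing in its late parents and non-increasing in its early ones.

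Let $V$ be late and falling. Take as its $\mathcal F$-parents all its falling parents other than early relays. Set these to 0, and leave its other parents at their values under $\mathbf z$. Then each input parent has its value under $\mathbf x$, each late parent has at most its value under $\mathbf x$, and each early parent has at least its value under $\mathbf x$. So $V$'s equation returns at most its value under $\mathbf x$, which is 0. Thus $V$ locally depends on its $\mathcal F$-parents. It has at least one, since it actually fires.

Now $E$ is late and falling. Tracing $\mathcal F$-parents back from $E$ gives a productive path whose sources lie in $\mathbf B$. □

The next lemma is the standard double-rail simulation, adapted to neurons. Given $\mathbf z$ and a set of inputs $\mathbf C$, let $X_i^b$ be 1 iff $X_i\notin\mathbf C$ and $z_i=b$.

**Lemma 4.** *For any network of size $s$, there is a monotone circuit of size $O(s^2)$ on the arguments $X_i^1,X_i^0$, with outputs $E^1,E^0$, such that, for all $\mathbf z$ and $\mathbf C$, $E^b=1$ iff $E$ is secure against $\mathbf C$ with value $b$ in the canonical model. There is also a two-rail network of size $O(s^2)$ with the same task and the same hazards.*

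*Proof.* Let $V$ have threshold $\theta$, with $a$ stimulatory and $c$ cancelling parents. Define

$$V^1=\bigwedge_{P\text{ vetoing}}P^0\ \wedge\ \Big[\sum_{P\text{ stim.}}P^1+\sum_{P\text{ canc.}}P^0\geq\theta+c\Big],$$

$$V^0=\bigvee_{P\text{ vetoing}}P^1\ \vee\ \Big[\sum_{P\text{ stim.}}P^0+\sum_{P\text{ canc.}}P^1\geq a-\theta+1\Big].$$

Assume inductively that $P^b=1$ iff $P$ is secure with value $b$. Then $V^1$ says that $V$ fires on the least favorable values of its insecure parents, and $V^0$ says that it stays dormant on the most favorable. This completes the induction. A threshold of $d$ arguments $y_1,\dots,y_d$ has a monotone circuit of size $O(d^2)$, by the recurrence $T_{j,t}=T_{j-1,t}\vee(T_{j-1,t-1}\wedge y_j)$. So the total size is $O(s^2)$.

For the two-rail network, feed $X_i$ to $X_i^1$ and $\overline X_i$ to $X_i^0$, and let the output copy $E^1$. The case $\mathbf C=\emptyset$ shows that the task is unchanged. A conjunction is secure with value 1 iff all its parents are, and a disjunction iff one of them is. So, at any query, the new output is secure iff $E^1=1$, and hence iff the old output is secure. □

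**Proposition 1.** *Let $h(f)$ be the least size of a network for $f$ without hazards. For every moderate theory, the least size of a network for $f$ on which it is stable is at least $h(f)$ and at most $O(h(f)^2)$. One network attains this upper bound for all moderate theories at once.*

*Proof.* The number $h(f)$ exists. For take the disjunction of all conjunctions of literals which imply $f$. At an idle query, the inputs outside $\mathbf C$ secure one of these conjunctions.

At a hazard, $\mathbf C$ includes no cause in the bare description, by Lemma 1(b), but includes one in the description from Lemma 2. This gives the lower bound.

For the upper bound, Lemma 4 gives a two-rail network of size $O(h(f)^2)$ without hazards. At an idle query, $E$ is secure in every description, by Lemma 1(a), so $\mathbf C$ never includes a cause. At any other query, $\mathbf C$ always includes one, by Lemma 3. □

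**Proposition 2.** *Take a network of size $s$ for Matching, with all inputs firing. For all but a fraction $O(m^2s^2/\mu(m))$ of the perfect matchings $\pi$:*

*(a) on every moderate theory, $\mathbf C_\pi$ includes a cause in one description and not in another; and*

*(b) the system of §4.1 has both the description $E:=A$ and a description in which $C$ directly produces $E$.*

*For fixed $0<\varepsilon<1/3$ and large $m$, if $s\leq2^{m^{1/3-\varepsilon}}$, the exceptional fraction is at most $2^{-m^{1/3-\varepsilon}}$.*

*Proof.* In the circuit for $E^1$ from Lemma 4, set each $X_i^0$ to 0. This gives a monotone circuit $K$ of size $O(s^2)$. It accepts a set of inputs $\mathbf Y$ iff, with all inputs firing, $E$ is secure against the complement of $\mathbf Y$. By Lemma 1(b), $K$ accepts only sets which contain a perfect matching.

Let $\delta$ be the fraction of perfect matchings which $K$ accepts, and suppose $\delta>0$. Take $t=\lceil m^2/\delta\rceil$ copies of $K$, permuting the workers independently and uniformly in each. A given perfect matching is rejected by all the copies with probability $(1-\delta)^t\leq e^{-m^2}$. Since $m!\,e^{-m^2}<1$, there is a choice of permutations for which each perfect matching is accepted by some copy. The disjunction of those copies is monotone, so it accepts exactly the sets containing a perfect matching. Hence $\mu(m)=O(ts^2)$, and $\delta=O(m^2s^2/\mu(m))$.

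Suppose that $K$ rejects $\pi$. Then there is a hazard at $\mathbf C_\pi$, and (a) follows from Lemmas 1(b) and 2.

In the system of §4.1, no old input fires if $A=0$, and all those in $\pi$ fire if $A=1$. So its bare description is $E:=A$. The old inputs secure against $C$ are exactly those in $\pi$, so $E$ is not secure against $C$. Lemma 2 now gives (b). The final claim follows from (1). □

**Proposition 3.** *Take a network of size $s$ for Matching, with all inputs firing. Suppose that, in its canonical model, a set of inputs includes a producer of $E$ iff it is not idle. Then $s=\Omega(\sqrt{\mu(m)})$. In particular, this bound holds if production is 0-stable on the network.*

*Proof.* Given a set of inputs $\mathbf Y$ with complement $\mathbf C$, define the *survivors* among the firing neurons as follows. An input survives iff it is in $\mathbf Y$. Another firing neuron survives iff its number of surviving stimulatory parents, less its number of actually firing cancelling parents, reaches its threshold. The second number does not vary with $\mathbf Y$. So whether $E$ survives is computed from $\mathbf Y$ by a monotone circuit of size $O(s^2)$.

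Suppose that $E$ does not survive. Give each firing non-input neuron which does not survive, as its $\mathcal F$-parents, its firing stimulatory parents which do not survive. Silencing these takes it below its threshold. So tracing back from $E$ gives a productive path from a subset of $\mathbf C$.

Conversely, take such a path, and let $V$ be a non-input neuron on it. Assume inductively that none of $V$'s $\mathcal F$-parents survives. Silencing them cannot activate a veto, so it must bring $V$'s count below its threshold. The count used to define survival is no greater than this one, since it has no more stimulatory parents and no fewer cancelling ones. So $V$ does not survive, and in the end neither does $E$.

Thus $E$ survives iff $\mathbf C$ includes no producer. By hypothesis, this holds iff $\mathbf C$ is idle, that is, iff $\mathbf Y$ contains a perfect matching. So $\mu(m)=O(s^2)$. For the last claim, note that in the bare description a set includes a producer iff it is not idle. □

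**Proposition 4.** *For any network of size $s$ with $n\geq2$ inputs, and any $r\geq0$, there is a network of size $O((r+1)n^2s^2)$ with the same task and the following property. In no description made with at most $r$ relays is there a candid path from a subset of $\mathbf C$ to $E$ at an idle query. Hence every candid theory is $r$-stable on it, as is Halpern's modified definition.*

*Proof.* Let $L$ be the circuit for $E^0$ from Lemma 4. It is monotone, and it computes $\neg f$ when its arguments are the literals $X_i$ and $\neg X_i$. Since $f$ is somewhere 1, $L$ returns 0 when all its arguments are 0.

For each $i<j$ and each $a,b\in\{0,1\}$, build a copy of $L$ in which each literal $\ell$ is replaced by a *sensor*, a single neuron with the equation

$$[X_i=a]\wedge[X_j=b]\wedge\ell .$$

Let $G_{ij}$ be the disjunction of these four copies, and let $G=\bigwedge_{i<j}G_{ij}$. Call all this, inputs excepted, a *module*. On any setting of the inputs, one of the four copies receives the true values of the literals and the others receive zeros. So $G$ computes $\neg f$.

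Take $r+1$ disjoint modules on the same inputs, and let $E$ fire unless all their outputs do. This network performs $f$ and has the stated size. Deleting constant neurons, such as contradictory sensors, does not affect what follows.

Take a description made with at most $r$ relays, and an idle query $(\mathbf z,\mathbf C)$. Suppose that $\mathcal F$ is a candid path from $\mathbf B\subseteq\mathbf C$ to $E$. Let $\mathbf x$ result from $\mathbf z$ by giving the members of $\mathbf B$ their contrasts. Let $\mathbf x'$ result from doing so only for those which are $\mathcal F$-parents of $E$. Since the query is idle,

$$f(\mathbf z)=f(\mathbf x)=f(\mathbf x')=1 .$$

Choose a module with no relay on any connection into, within, or out of it. Give each of its neurons a *ceiling*. A sensor's ceiling is 1 iff it fires under at least one of $\mathbf z,\mathbf x,\mathbf x'$. The other ceilings are computed from these by the module's equations. Those equations are monotone, so we have:

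$(**)$ If the inputs are set to $\mathbf z$, $\mathbf x$, or $\mathbf x'$, and some of the module's neurons are held at values not exceeding their ceilings, then no equation in the module returns a value above its neuron's ceiling.

In particular, actual values do not exceed ceilings.

The ceiling of $G$ is 0. To see this, choose $i<j$ so that distinct vectors among $\mathbf z,\mathbf x,\mathbf x'$ differ at $i$ or at $j$. (If there are three, one coordinate separates one of them from the other two, and a second separates those two.) When the sensors are at their ceilings, each copy of $L$ under $G_{ij}$ receives either all zeros or the literal values of just one of these vectors. In either case it returns 0. So $G_{ij}$ has ceiling 0, and therefore so does $G$.

Next, no neuron $V$ of the module which lies on $\mathcal F$ has a contrast above its ceiling. We argue by induction in causal order. If $V$ fires, its ceiling is 1. Suppose it is dormant. Its parents in the description are inputs and earlier neurons of the module. Its contrast is obtained by evaluating its equation with those inputs as in $\mathbf x$, by clause (c), and with those neurons at their actual values or their contrasts. So $(**)$ applies.

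Finally, $E$'s contrast is obtained with the inputs as in $\mathbf x'$, and with the module's remaining neurons at their actual values or their contrasts. By $(**)$ and the previous paragraph, this module's $G$ contributes the value 0, whether or not it has been removed. So $E$'s contrast is 1, contrary to clause (a).

It follows that, in each of these descriptions, a candid theory says that $\mathbf C$ includes a cause iff the query is not idle.

On Halpern's modified definition, $\mathbf C$ includes a cause iff silencing some subset of it, with some variables $\mathbf W$ held at their actual values, makes $E=0$. This is so at any query which is not idle, with $\mathbf W$ empty. If it were so at an idle query, removing every intermediate variable outside $\mathbf W$ would give a description in which a subset of $\mathbf C$ directly produces $E$. That would be a candid path. □
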